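\documentclass[12pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\title{A short proof of the Hayashi--Maeda--Esaki bound\\
for non-negative matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\DeclareMathOperator{\rank}{rank}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\maketitle

\begin{abstract}
The real log canonical threshold $\lambda$ of non-negative matrix
factorization controls its Bayesian free energy and generalization error.
For a model of inner dimension $H$ and a true $M\times N$ matrix of
non-negative rank $H_0$ with an interior factorization, Hayashi, Maeda and
Esaki proved that $2\lambda\leq(H-H_0)\min\{M,N\}+H_0(M+N-H_0)$, with
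equality if $H$ and $H_0$ both equal the ordinary rank.
We prove both assertions in about a page, using the inverse function theorem
and polar coordinates. The proof needs neither a normal form of the
singularity nor any previously computed threshold of a matrix model.
It also shows that the inequality is strict whenever $H>H_0\geq1$.
\end{abstract}

\section{Introduction}\label{sec_intro}

Non-negative matrix factorization (NMF) describes data by a product $UV$ in
which neither factor has a negative entry~\cite{Paatero,Lee}.
Many pairs $(U,V)$ have the same product, so Bayesian NMF~\cite{Cemgil} lies
outside the asymptotic theory of regular models.
In the theory that does apply~\cite{WatanabeAG,WatanabeMath}, half the number
of parameters is replaced by the real log canonical threshold (RLCT).

Hayashi and Watanabe gave upper bounds for the RLCT of
NMF~\cite{HW1,HW2}, and Hayashi treated gamma priors~\cite{Hayashi}.
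Hayashi, Maeda and Esaki~\cite{HME} recently improved these bounds.
They find a normal form for the singularity at a true factorization and
evaluate its RLCT by the formula of Aoyagi and Watanabe for reduced-rank
regression~\cite{AW}.

This paper proves their theorem without determining the singularity.
We first split one true component, which gives a true parameter in the
interior of the parameter set. Near that point, a rotation of the rows of $U$
shows that the squared error is at most a constant times a sum of squares of
coordinates. The bound follows by counting these coordinates.
In the equality case, the same sum of squares also bounds the error from below.

Section~\ref{sec_bayes} recalls the statistical meaning of the RLCT.
The theorem is stated in Section~\ref{sec_main} and proved in
Section~\ref{sec_proof}. Section~\ref{sec_discuss} examines its hypotheses
and two by-products of the proof, and Section~\ref{sec_conc} is a summary.

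\section{Bayesian inference framework}\label{sec_bayes}

Let $X_1,\ldots,X_n$ be independent samples from a density $q(x)$, and take a
model $p(x|w)$ with prior $\varphi(w)$. The free energy is
$F_n=-\log\int\prod_i p(X_i|w)\varphi(w)\,dw$.
The generalization error $G_n$ is the Kullback--Leibler divergence
$\mathrm{KL}(q\,\|\,p^*)$, where $p^*$ is the posterior mean of $p(\cdot|w)$.
Write $S_n=-n^{-1}\sum_i\log q(X_i)$.
If the model contains $q$ and satisfies the standing conditions
of~\cite{WatanabeAG,WatanabeMath}, then
\begin{equation}\label{eq_asymp}
F_n=nS_n+\lambda\log n+O_p(\log\log n),\qquad
\mathbb{E}[G_n]=\frac{\lambda}{n}+o\Bigl(\frac1n\Bigr),
\end{equation}
where $\lambda$ is the RLCT of $K(w)=\mathrm{KL}(q\,\|\,p(\cdot|w))$ with
respect to $\varphi$. We use \eqref{eq_asymp} only in
Corollary~\ref{cor_bayes}.

\section{Main Theorem}\label{sec_main}

Fix positive integers $M,N,H$ and a compact semianalytic set
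$\mathcal{K}\subset[0,\infty)$ that contains $0$ and has nonempty interior.
The parameter set $\Theta$ consists of the pairs $(U,V)$ of an $M\times H$
and an $H\times N$ matrix with entries in $\mathcal{K}$.
The true $M\times N$ matrix $W_0$ has rank $r$ and non-negative rank
$H_0\leq H$. The latter is the least inner dimension of a non-negative
factorization of $W_0$, so $r\leq H_0\leq\min\{M,N\}$.
With the Frobenius norm, put
\[
\Phi(U,V)=\norm{UV-W_0}^2 .
\]
We regard $\Phi$ as a polynomial on the whole space $\mathbb{R}^{H(M+N)}$,
and we assume the following.
\begin{itemize}
\item[(A1)] $W_0=U_0V_0$ for an $M\times H_0$ matrix
$U_0=(u_1,\ldots,u_{H_0})$ and an $H_0\times N$ matrix
$V_0=(v_1,\ldots,v_{H_0})^\top$ with entries in the interior of $\mathcal{K}$.
In particular, these entries are positive.
\item[(A2)] If $H>H_0$, then $0$ is not isolated in $\mathcal{K}$; that is,
$[0,\kappa]\subset\mathcal{K}$ for some $\kappa>0$.
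\end{itemize}
This is the setting of~\cite{HME}. There, (A1) is stated in the abstract and
in Section~4, and (A2) is used tacitly through Lemma~4.1.
The theorem is false if either is dropped (Section~\ref{sec_assump}).

\begin{defi}[RLCT of NMF]
For a prior density $\varphi$ on $\Theta$, the RLCT is the number $\lambda$
such that $-\lambda$ is the largest pole of the meromorphic continuation of
$\zeta(z)=\int_\Theta\Phi^z\varphi\,dU\,dV$.
\end{defi}

We work with the usual equivalent form of this definition,
\begin{equation}\label{eq_def}
\lambda=\sup\Bigl\{s\geq0:\int_\Theta\Phi^{-s}\varphi\,dU\,dV<\infty\Bigr\}.
\end{equation}
The two agree because the Laplace transform of a positive measure is
holomorphic in its half-plane of convergence and singular at the real boundary
point of that half-plane~\cite[Chapter~II, \S5]{Widder}.

\begin{thm}[Main Theorem; {\cite[Theorem~3.1]{HME}}]\label{thm_main}
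Let the prior $\varphi$ be smooth, and positive and bounded on the zero set of
$\Phi$ in $\Theta$. Then
\[
\lambda\leq\overline{\lambda}
:=\frac12\bigl\{(H-H_0)\min\{M,N\}+H_0(M+N-H_0)\bigr\}.
\]
For $H=H_0=r$, equality holds, so that $\lambda=H_0(M+N-H_0)/2$.
\end{thm}

We also recover the two corollaries given in~\cite{HME}.

\begin{cor}\label{cor_bayes}
In the setting of Theorem~\ref{thm_main}, consider a model for which
\eqref{eq_asymp} holds and $c_1\Phi\leq K\leq c_2\Phi$ with constants
$c_1,c_2>0$. Then $\mathbb{E}[G_n]\leq\overline{\lambda}/n+o(1/n)$ and
$F_n\leq nS_n+\overline{\lambda}\log n+O_p(\log\log n)$.
\end{cor}

\begin{cor}\label{cor_gamma}
Let $\varphi$ instead be the normalized restriction to $\Theta$ of a product
of gamma densities, with shape $\phi_U>0$ for the entries of $U$ and shape
$\phi_V>0$ for those of $V$. Then
\[
\lambda\leq\frac12\bigl\{(H-H_0)\min\{M\phi_U,N\phi_V\}+H_0(M+N-H_0)\bigr\}.
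\]
\end{cor}

We now compare our argument with earlier work.
The proof in~\cite{HME} separates the $H-H_0$ redundant components from the
others and handles them with the RLCT for a zero true
matrix~\cite{HW1,Hayashi}. For the remaining components, it reduces the ideal
generated by the entries of $UV-W_0$ to coordinates and a smaller matrix
product. It then applies the Aoyagi--Watanabe formula, which was obtained by
blow-ups, and checks the desired inequality in each case of that formula.
Treisman~\cite{Treisman} has since computed the local RLCT at every
unconstrained factorization, using a normal form and an integral over singular
values. His result could replace the local computation in~\cite{HME}, but it
too determines the singularity completely. Our proof uses none of these
results.

The tools that we do use are familiar.
Block decompositions adapted to the true parameter go back to~\cite{AW}.
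Taking blocks of $UV-W_0$ as coordinates is an early step in both
\cite[Lemma~4.3]{HME} and \cite[Lemma~3.1]{Treisman}.
Our upper estimate is an instance of the principle that a manifold of zeros of
codimension $k$ forces $\lambda\leq k/2$; see \cite[Chapter~7]{WatanabeAG} and
\cite[Lemma~2.1]{Treisman}, and see~\cite{PLR} for its sharpness in linear
networks. Splitting a component is a standard device for overfitted
mixtures; see, for example,~\cite{RM}.
The simplification comes from two choices. We split a component where
\cite{HME} lets the redundant ones vanish, and we take the whole block $B$ in
\eqref{eq_split} below as coordinates, so that no residual product is left to
analyze.

\section{Proof of the Main Theorem}\label{sec_proof}

We need two lemmas. The first supplies a zero of $\Phi$ at which the
non-negativity constraints are inactive. The second compares $\Phi$ with a sum
of squares near any zero.

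\begin{lem}\label{lem_zero}
If $H_0\geq1$, then $\Phi$ has a zero $(U_*,V_*)$ in the interior of $\Theta$
with $\rank U_*=\rank U_0$ and $\rank V_*=\rank V_0$.
\end{lem}

\begin{lem}\label{lem_coord}
Let $(U_*,V_*)$ be any zero of $\Phi$, and put $a=\rank U_*$ and
$k=MH+a(N-H)$. There are analytic local coordinates $(y,\xi)$ on
$\mathbb{R}^{H(M+N)}$, centered at $(U_*,V_*)$ and with $y\in\mathbb{R}^k$,
such that $\Phi\leq C\norm{y}^2$ near this point for some $C>0$.
If $\rank V_*=H$, then also $\Phi\geq c\norm{y}^2$ near this point for some
$c>0$.
\end{lem}

\begin{proof}[{\bf Proof of Lemma~\ref{lem_zero}}]
Put $m=H-H_0$. Append $m$ small copies of the first component, and reduce that
component to compensate:
\begin{align*}
U_*&=(u_1,u_2,\ldots,u_{H_0},\varepsilon u_1,\ldots,\varepsilon u_1),\\
V_*&=\bigl((1-m\varepsilon^2)v_1,v_2,\ldots,v_{H_0},
\varepsilon v_1,\ldots,\varepsilon v_1\bigr)^\top .
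\end{align*}
Then $U_*V_*=\sum_j u_jv_j^\top=W_0$. For small $\varepsilon>0$, the ranks are
unchanged, and all entries are interior to $\mathcal{K}$ by (A1) and (A2).
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem_coord}}]
Take an orthogonal $M\times M$ matrix $P$ that maps the column space of $U_*$
onto $\mathbb{R}^a\times\{0\}$, and write
\[
PU_*=\begin{bmatrix}A_*\\O\end{bmatrix},\qquad
PU=\begin{bmatrix}A\\B\end{bmatrix},
\]
where $A_*$ and $A$ have $a$ rows. Since $W_0=U_*V_*$ and $P$ preserves the
norm,
\begin{equation}\label{eq_split}
\Phi=\norm{AV-A_*V_*}^2+\norm{BV}^2 .
\end{equation}
Set
\[
y=(AV-A_*V_*,\;B).
\]
It has $aN+(M-a)H=k$ entries and vanishes at $(U_*,V_*)$.
With $A=A_*$ held fixed, $y$ is the affine map
$(V,B)\mapsto(A_*(V-V_*),B)$, which is onto because $A_*$ has full row rank.
Hence the differential of $y$ at $(U_*,V_*)$ is surjective, and the inverse
function theorem completes $y$ to local coordinates $(y,\xi)$.

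The upper estimate follows from \eqref{eq_split} and
$\norm{BV}\leq\norm{B}\norm{V}$.
If $\rank V_*=H$, then for $V$ near $V_*$ the eigenvalues of $VV^\top$ are at
least some $c\in(0,1]$. Thus
$\norm{BV}^2=\operatorname{tr}(BVV^\top B^\top)\geq c\norm{B}^2$, which gives
the lower estimate.
\end{proof}

\begin{proof}[{\bf Proof of the Main Theorem}]
By polar coordinates, $\norm{y}^{-2s}$ is integrable near the origin of
$\mathbb{R}^k$, or of an orthant in $\mathbb{R}^k$, exactly when $2s<k$.
Near a zero of $\Phi$ in $\Theta$, the prior and the absolute Jacobian of a
coordinate change lie between positive constants, so they do not affect
integrability. After transposing if necessary, we may assume $M\leq N$. Then
\[
2\overline{\lambda}=MH+H_0(N-H_0).
\]

\emph{The inequality.}
Suppose $H_0\geq1$, and apply Lemma~\ref{lem_coord} at the zero given by
Lemma~\ref{lem_zero}. A full neighborhood of this zero lies in $\Theta$, and
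$\Phi\leq C\norm{y}^2$ there. So the integral in \eqref{eq_def} diverges for
$2s\geq k$. Since $a\leq H_0\leq\min\{H,N\}$, we get
\begin{equation}\label{eq_count}
2\lambda\leq MH+a(N-H)\leq MH+a(N-H_0)\leq MH+H_0(N-H_0)=2\overline{\lambda}.
\end{equation}
If $H_0=0$, then $\Phi=\norm{UV}^2\leq\norm{U}^2$ near the origin, where
$\Theta$ coincides with an orthant by (A2). Taking $y=U$ gives
$2\lambda\leq MH=2\overline{\lambda}$.

\emph{The equality.}
Suppose $H=H_0=r$. At every zero of $\Phi$, both factors have rank $H$ because
their product does. The lower estimate of Lemma~\ref{lem_coord} therefore
holds at every zero, with $k=H(M+N-H)=2\overline{\lambda}$.
Hence, for $0\leq s<\overline{\lambda}$, each zero in $\Theta$, including any
on its boundary, has an open neighborhood in $\Theta$ on which
$\Phi^{-s}\varphi$ is integrable. By compactness, finitely many of these
neighborhoods cover the zeros, and $\Phi$ is bounded away from $0$ on the rest
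of $\Theta$. So the integral in \eqref{eq_def} is finite, and
$\lambda\geq\overline{\lambda}$.
\end{proof}

It remains to prove the corollaries.

\begin{proof}[{\bf Proof of Corollary~\ref{cor_bayes}}]
By \eqref{eq_def}, the functions $K$ and $\Phi$ have the same RLCT.
Substitute $\lambda\leq\overline{\lambda}$ into \eqref{eq_asymp}.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor_gamma}}]
Write $UV=U'V'+U''V''$, where $(U',V')$ consists of the first $H_0$
components. Lemma~\ref{lem_coord}, with inner dimension $H_0$, gives
coordinates $(y,\xi)$ for $(U',V')$ near $(U_0,V_0)$, where $y$ has
$k\leq H_0(M+N-H_0)$ entries. (If $H_0=0$, these variables are absent and
$k=0$.) Keep $(U',V')$ near $(U_0,V_0)$, the entries of $U''$ in $(0,\kappa]$,
and those of $V''$ in $[\kappa/2,\kappa]$. On this region,
\[
\Phi\leq C'(\norm{y}^2+\norm{U''}^2),\qquad
\varphi\geq c'\prod_{i,j}(U''_{ij})^{\phi_U-1}
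\]
with constants $C',c'>0$. Put $D=k+(H-H_0)M\phi_U$.
Polar coordinates in $(y,U'')$ bound the integral in \eqref{eq_def} from below
by a positive multiple of $\int_0^\delta\rho^{D-1-2s}\,d\rho$ for some
$\delta>0$. Hence $2\lambda\leq D$. Transposition gives the bound with
$N\phi_V$ in place of $M\phi_U$.
\end{proof}

\section{Discussion}\label{sec_discuss}

\subsection{Tightness of the bound}
Let $H_0\geq1$. The second inequality in \eqref{eq_count} discards
$a(H-H_0)$, and $a\geq r$. Under the hypotheses of the Main Theorem, we have
therefore proved the stronger bound
\[
\lambda\leq\overline{\lambda}-\frac{r(H-H_0)}{2}.
\]
In particular, $\overline{\lambda}$ is never the exact value when
$H>H_0\geq1$.

\subsection{Assumptions on the parameter set}\label{sec_assump}
Two examples with $M=N=H_0=1$ and a uniform prior show that (A1) and (A2)
cannot be omitted.
First take $\mathcal{K}=[0,1]$, $H=1$ and $U_0=V_0=1$, so that the
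factorization is positive but not interior. Then $\Phi$ is comparable to the
squared distance from the corner $(1,1)$, and
$\lambda=1>1/2=\overline{\lambda}$.
Next take $\mathcal{K}=\{0\}\cup[1,2]$, $H=2$ and $U_0=V_0=\sqrt2$, so that
only (A2) fails. Up to a null set, $\Theta$ is the cube $[1,2]^4$. On this
cube, $\Phi$ is comparable to the squared distance from $(1,1,1,1)$, and
$\lambda=2>1=\overline{\lambda}$.

\subsection{Relation to the conjecture of Hayashi and Watanabe}
The first part of Conjecture~V.1 in~\cite{HW2} asserts that, for $H_0=r$, the
RLCT of NMF equals the RLCT $\lambda_{\mathrm{MF}}$ of reduced-rank
regression. The latter is the least local RLCT of $\Phi$ over all its real
zeros. The Main Theorem covers the case $H=r$.

Lemma~\ref{lem_zero} reaches larger $H$ when combined with a result from
Treisman's preprint~\cite[Theorem~A$'$]{Treisman}: the local RLCT at a real
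zero depends only on the ranks of the two factors, and it is least when both
ranks equal $r$. If $H_0=r\geq1$, Lemma~\ref{lem_zero} places such a zero in
the interior of $\Theta$, so $\lambda\leq\lambda_{\mathrm{MF}}$.
The reverse inequality holds because restricting the domain preserves
integrability. Under the hypotheses of the Main Theorem, it follows that
$\lambda=\lambda_{\mathrm{MF}}$ for all $H\geq H_0=r\geq1$.
This remark is the only place where we rely on~\cite{Treisman}.

\section{Conclusion}\label{sec_conc}

Both parts of the Hayashi--Maeda--Esaki theorem follow from the identity
\eqref{eq_split}. Used at one interior zero, it gives the upper bound.
Used at every zero when $H=H_0=r$, it gives the exact value.
The argument does not compute the RLCT when $H_0>r$, and it does not replace
the finer local formula of~\cite[Lemma~4.4]{HME}.

\end{document}
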